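# EXACT CONDITIONS FOR LOCAL COMPUTATION IN A CROSS-ENTROPY MINIMIZATION PROBLEM WITH MARGINAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Let $p$ be the minimum cross-entropy extension of a set $P$ of marginals with respect to the maximum-entropy extension of a second set $Q$. Malvestuto (2010) gave a sufficient condition for the marginal of $p$ on a set $K$ to be the solution of the subproblem induced by $K$. We replace it by a condition that is necessary and sufficient for this to hold on all inputs with the given schemes. The criterion can be tested in polynomial time, allows zero probabilities, and is valid for all finite value sets with at least two elements. For an arbitrary set $Y$, we also identify marginals of $P$ and $Q$ from which the marginal of $p$ on $Y$ can be computed. Those of $P$ are always indispensable. Those of $Q$ are indispensable if $Y$ satisfies a boundary condition, or if the variables in the cyclic parts of the scheme of $Q$ have at least three values. On some schemes, the earlier theorem yields no decomposition, while the new one yields subproblems with five variables each.

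*Keywords:* cross-entropy, collapsibility, compact hypergraph, junction tree, probabilistic database

*Classification:* 62H17, 94A17, 05C65

## 1. INTRODUCTION

Minimum cross-entropy (MCE) estimation changes a reference distribution as little as possible so as to match prescribed marginals. In summary databases the reference distribution may itself be known only through marginals, and is then estimated by maximum entropy (ME) [13]. This leads to the problem studied by Malvestuto [11]:

> Two sets $P$ and $Q$ of distributions are given, whose schemes $\mathbf A$ and $\mathbf B$ are hypergraphs on the same variable set $X$. Let $q$ be the ME extension of $Q$. Find the extension $p$ of $P$ of least cross-entropy with respect to $q$.

Call a nonempty set $K\subseteq X$ *local* if, whenever the problem has a solution, the marginal $p[K]$ solves the same problem for the projections $P(K)$ and $Q(K)$. The local-computation theorem of [11], Theorem 7.5, concerns an acyclic cover of $\mathbf A\cup\mathbf B$. If its separators are partial edges of $\mathbf A$ and its edges are closed in $\mathbf B$, then its edges are local. This leaves three questions.

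(*Required data*) — Which marginals of $P$ and $Q$ are needed to find $p[Y]$ for a given set $Y$?

(*Locality*) — Exactly which sets are local?

(*Decomposition*) — How small can the subproblems of a tree computation be?

Our answers use two notions. A set $K$ is *anchored* if the boundary of each component of $(\mathbf A\cup\mathbf B)-K$ lies in an edge of $\mathbf A$. An edge $J$ of the compact hypergraph of $\mathbf B$ is *active* for $K$ if $J\cap K$ contains a partial edge of $\mathbf B$ that is not a partial edge of $\mathbf A$. Every variable is assumed to have at least two values.

- Let $K$ be the least anchored superset of $Y$. Then $p[Y]$ can be computed from $P(K)$ and the sets $Q(J)$ with $J$ active (Theorem 4.1). None of these marginals of $P$ can be spared. The same holds for those of $Q$ if $Y=K$, or if the variables in the compound edges of the compact hypergraph of $\mathbf B$ have at least three values (Theorem 5.3).
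- **A set is local if and only if it is anchored and contains every edge that is active for it** (Theorem 6.1). This needs no further assumption on the value sets. If the condition fails, $p[K]$ is not a function of $P(K)$ and $Q(K)$ at all.
- One family of local sets, computable in polynomial time, suffices to recover $p$ and is finer than every acyclic cover by local sets (Theorem 7.3).

**Related Work.** The closest results are Lemma 7.4 and Theorem 7.5 of [11]. The former computes $p[K]$ from the marginal $q[K]$ of the global prior, and the latter imposes closedness in $\mathbf B$ to obtain that marginal locally. Neither comes with a converse.

For a single scheme, collapsibility was characterized by Asmussen and Edwards [1]; see [9] for distributions with zeros and [5, 8] for minimal collapsible sets. The effect of marginalization on interaction terms is described in [2]. Hara, Sei and Takemura [4] localize maximum-likelihood estimation in a log-affine model along saturated separators. These works involve one model, whereas here one fit supplies the prior of another. Our necessity proofs show that certain partial covariances do not vanish. Results in the opposite direction, where separation forces zeros in inverse covariance matrices, are due to Loh and Wainwright [7]. The relation between closed sets and chordless paths is studied in [10].

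Sections 2 and 3 collect the combinatorial and probabilistic tools. Section 4 constructs a local prior. Sections 5, 6 and 7 treat the three questions in turn, and Section 8 notes what remains open.

## 2. HYPERGRAPHS

### 2.1. Junction trees and the compact hypergraph

A *complex* is a family of sets that contains $\emptyset$ and is closed under taking subsets. Let $\Delta$ and $\Gamma$ be the complexes of all subsets of edges of $\mathbf A$ and $\mathbf B$, respectively, and put $\Theta=\Delta\cup\Gamma$. Both $\Delta$ and $\Gamma$ contain every singleton of $X$.

Let $\Sigma$ be a complex and $Z$ a vertex set. We write $\Sigma(Z)$ for the complex of members of $\Sigma$ contained in $Z$. Two vertices are *adjacent* if they form a member of $\Sigma$. Paths, components and separation refer to this graph, and a path may consist of one vertex.

For a component $D$ of $\Sigma-Z$, the *boundary* $\partial D$ is the set of its neighbours in $Z$, and $D^+=D\cup\partial D$. The set $Z$ is *closed* in $\Sigma$ if every such boundary belongs to $\Sigma$.

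**Fact 2.1.** If $Z$ is closed in $\Sigma$, every chordless path with both ends in $Z$ lies in $Z$.

Indeed, the two vertices flanking an excursion out of $Z$ lie in one boundary, so they would be joined by a chord.

A *junction tree* for $\Sigma$ is a tree whose nodes are vertex sets, such that each member of $\Sigma$ lies in a node and the nodes containing any given vertex form a subtree. Repeated and empty nodes are allowed. The *separator* of an arc is the intersection of its ends. The nodes form an *acyclic cover* of $\Sigma$. For example, the *star* of $Z$, with centre $Z$ and leaves $D^+$, is a junction tree with separators $\partial D$.

The edges of the *compact hypergraph* of $\Sigma$ are the maximal sets in which no two vertices are separated by a member of $\Sigma$, the empty set included.

**Fact 2.2.** (Malvestuto and Moscarini [12]; see [11, Section 2]) The edges of the compact hypergraph are closed in $\Sigma$. They are the nodes of a junction tree for $\Sigma$ whose separators belong to $\Sigma$. This tree can be found in polynomial time from the maximal members of $\Sigma$.

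We denote the compact hypergraph of $\Gamma$ by $\mathbf J$ and fix such a tree for it. An edge $J\in\mathbf J$ is *compound* if $J\notin\Gamma$. There are no compound edges when $\mathbf B$ is acyclic.

### 2.2. Anchored sets

A set $K$ is *anchored* if $\partial D\in\Delta$ for every component $D$ of $\Theta-K$. An anchored set is closed in $\Theta$.

**Lemma 2.3.** Intersections of anchored sets are anchored, so every $Y\subseteq X$ has a least anchored superset $\hat Y$. A vertex $v$ belongs to $\hat Y$ if and only if, for every $F\in\Delta$ with $v\notin F$, some path of $\Theta$ from $v$ to $Y$ avoids $F$.

*Proof.* Let $K_1,K_2$ be anchored and let $D$ be a component of $\Theta-(K_1\cap K_2)$. If $D$ misses $K_1$, it lies in a component $D'$ of $\Theta-K_1$, and $\partial D\subseteq\partial D'\in\Delta$.

Otherwise, take $v\in D\cap K_1$. Then $v\notin K_2$; let $D'$ be its component in $\Theta-K_2$. For $v'\in\partial D$, a shortest path from $v$ to $v'$ within $D\cup\{v'\}$ is chordless, so it lies in $K_1$. Its vertices other than $v'$ are therefore outside $K_2$, which gives $v'\in\partial D'$. Again $\partial D\in\Delta$.

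If $v\notin\hat Y$, the boundary of its component in $\Theta-\hat Y$ is a member of $\Delta$ that omits $v$ and meets every path from $v$ to $Y$. Conversely, suppose that $F\in\Delta$ has these properties, and let $D$ be the component of $v$ in $\Theta-F$. Then $X\setminus D$ is an anchored superset of $Y$ that omits $v$. □

It suffices to test the sets $F=A\setminus\{v\}$ with $A\in\mathbf A$. Hence $\hat Y$ is found by $|X|\,|\mathbf A|$ graph searches.

Put $N(K)=\Gamma(K)\setminus\Delta$. An edge $J\in\mathbf J$ is *active* for $K$ if it contains a member of $N(K)$. Equivalently, $B\cap J\cap K\notin\Delta$ for some $B\in\mathbf B$.

**Fact 2.4.** Let $K$ be anchored. A member $F$ of $\Theta$ not contained in $K$ lies in some leaf $D^+$ of the star of $K$, so $F\cap K\in\Delta$. Consequently, a member of $\Gamma$ that contains a member of $N(K)$ is itself in $N(K)$.

### 2.3. A path-counting function

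Let $\Sigma\subseteq\Lambda$ be complexes, and let $V$ be the vertex set of $\Lambda$. Two subsets $Y,S$ of $V$ are *$\Sigma$-linked in $\Lambda$* if, for every $F\in\Sigma$, some path of $\Lambda$ from $Y$ to $S$ avoids $F$. The following construction underlies both necessity proofs.

**Lemma 2.5.** If $Y$ and $S$ are $\Sigma$-linked in $\Lambda$, there is a function

$$\omega(T)=c+\sum_{v\in T}c_v+\sum_{\{v,v'\}\subseteq T}c_{vv'}\qquad(T\subseteq V)$$

such that

(i) $c_{vv'}=0$ unless $\{v,v'\}\in\Lambda$ and $\{v,v'\}\not\subseteq S$;

(ii) $\omega(F)\ge1$ for every $F\in\Sigma$;

(iii) $\omega(V)=0$, and $\omega(T)\le0$ whenever $T\supseteq Y$ or $T\supseteq S$.

*Proof.* For each $F\in\Sigma$, choose a shortest path $\pi_F$ from $Y$ to $S$ avoiding $F$. It is chordless and has exactly one vertex in $S$. Let $n_F(T)$ be the number of components of the subgraph of $\pi_F$ induced by $T$, and put

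$$\omega(T)=\sum_{F\in\Sigma}\bigl(1-n_F(T)\bigr).$$

The number $n_F(T)$ is the number of vertices of that subgraph minus its number of arcs. Thus $\omega$ has the stated form and satisfies (i).

A set $F'\in\Sigma$ is a clique of $\Lambda$, so it meets a chordless path in at most one component. Hence $n_F(F')\le1$ for all $F$, while $n_{F'}(F')=0$. This proves (ii). Finally, $n_F(V)=1$, and $n_F(T)\ge1$ if $T$ contains an end of $\pi_F$. This proves (iii). □

## 3. DISTRIBUTIONS

### 3.1. Extensions

Each variable has a fixed finite value set with at least two elements, and $\Omega$ is the state space of $X$. We write $\rho[Z]$ for the marginal of $\rho$ on $Z$ and $\mathcal H(\rho)$ for its entropy. A nonnegative function $r$ *dominates* $\rho$ if it is positive on the support of $\rho$. Put

$$\mathcal L(\rho,r)=-\sum_{x:\rho(x)>0}\rho(x)\log r(x),\qquad \mathcal D(\rho:r)=\mathcal L(\rho,r)-\mathcal H(\rho).$$

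Both quantities are $+\infty$ unless $r$ dominates $\rho$.

An *extension* of $P=\{p_A:A\in\mathbf A\}$ is a distribution with these marginals, and $P(Z)$ is the set of distributions $p_A[A\cap Z]$. If $r$ dominates some extension, the *$r$-MCE extension* is the unique one minimizing $\mathcal D(\cdot:r)$. Rescaling $r$ does not change it, and a constant $r$ gives the ME extension.

An *instance* is a pair $(P,Q)$ with schemes $\mathbf A,\mathbf B$ such that $Q$ has an extension and its ME extension $q$ dominates an extension of $P$. Its *solution* $p$ is the $q$-MCE extension of $P$.

Let $U_\Sigma$ be the linear span of the functions that depend only on $x_F$ for some $F\in\Sigma$. Following [11], a distribution is a *fixed point of $I_\Sigma$* if it is the ME extension of its own marginals on $\Sigma$. We use three known results.

**Fact 3.1.** (Csiszár [3])

(i) A fixed point $r$ of $I_\Sigma$ dominates every distribution with the same marginals on $\Sigma$. On the support of $r$, the function $\log r$ agrees with an element of $U_\Sigma$.

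(ii) If $\rho,r$ are positive and $\log\rho-\log r\in U_\Sigma$, then $\rho$ is the $r$-MCE extension of its marginals on $\Sigma$.

**Fact 3.2.** (See [6, 14].) Suppose that distributions $\rho_C$ on the nodes of a junction tree have common marginals $\rho_S$ on the separators. Their ME extension is their *gluing*

$$\prod_C\rho_C\Big/\prod_S\rho_S,$$

with one factor $\rho_S$ per arc and with value zero where a numerator vanishes. Its entropy is $\sum_C\mathcal H(\rho_C)-\sum_S\mathcal H(\rho_S)$. In particular, a fixed point of $I_\Sigma$ is the gluing of its marginals along any junction tree for $\Sigma$.

**Fact 3.3.** ([1, 9]; see [11, Theorem 3.3]) If $r$ is a fixed point of $I_\Sigma$ and $Z$ is closed in $\Sigma$, then $r[Z]$ is a fixed point of $I_{\Sigma(Z)}$.

Thus, for $J\in\mathbf J$, the ME extension $q_J$ of $Q(J)$ equals $q[J]$.

**Lemma 3.4.** Let $r$ be a fixed point of $I_\Sigma$, and let $\rho,\rho'$ have the same marginals on $\Sigma$. If $r$ dominates $\rho'$, then $r$ dominates $\rho$ and $\mathcal L(\rho,r)=\mathcal L(\rho',r)$.

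*Proof.* For small $\varepsilon>0$, the function $r+\varepsilon(\rho-\rho')$ is a distribution with the same marginals on $\Sigma$ as $r$. By Fact 3.1(i) it vanishes wherever $r$ does, and hence so does $\rho$. The equality follows on replacing $\log r$ by an element of $U_\Sigma$. □

In particular, $\mathcal L(\cdot,q)$ is constant on the distributions that share the marginals of $p$ on $\Theta$. So $p$ is a fixed point of $I_\Theta$, as also shown in [11, Theorem 7.2].

Label two values of each variable $0$ and $1$. An instance over a subset $K$, with the induced schemes, can be *padded* to an instance over $X$ by fixing all other variables at $0$. Since $\Delta$ and $\Gamma$ contain the singletons, all extensions then have these variables at $0$. Padding therefore leaves the solution on $K$ unchanged.

### 3.2. Perturbations

For a positive weight $w$, let $\langle f,g\rangle_w=\sum_xw(x)f(x)g(x)$, with norm $\|\cdot\|_w$. Let $\Pi=\Pi_w^\Sigma$ be the orthogonal projection onto $U_\Sigma$. The *partial covariance* of $f$ and $g$ is

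$$\beta_w^\Sigma(f,g)=\langle f,g-\Pi g\rangle_w=\langle f,g\rangle_w-\langle\Pi f,\Pi g\rangle_w.$$

Rescaling $w$ leaves $\Pi$ unchanged and rescales $\beta$.

**Lemma 3.5.** Let $r$ be a positive distribution. Let $g_s$ be a smooth family of functions with $g_0=0$ and derivative $g$ at $s=0$. For $s$ near $0$ there is a smooth family $u_s\in U_\Sigma$, with $u_0=0$, such that $r_s=r\exp(g_s+u_s)$ is a distribution with the same marginals on $\Sigma$ as $r$. At $s=0$,

$$\frac{d}{ds}\log r_s=g-\Pi_r^\Sigma g,\qquad \frac{d}{ds}\sum_xr_s(x)f(x)=\beta_r^\Sigma(f,g).$$

*Proof.* The requirement is $\langle\exp(g_s+u_s)-1,u'\rangle_r=0$ for all $u'\in U_\Sigma$. At $s=0$, $u_s=0$, its Jacobian in $u_s$ is the Gram matrix of a basis of $U_\Sigma$. The implicit function theorem applies, and differentiation gives $\dot u_0=-\Pi_r^\Sigma g$. □

For a state $x$, put $T(x)=\{v:x_v=1\}$. Let $e_S$ be the indicator of $S\subseteq T(x)$, and let $1_S$ be the state equal to $1$ on $S$ and $0$ elsewhere. Let $Z_\Sigma$ be the set of states $z$ with $\{v:z_v\ne0\}\in\Sigma$.

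**Fact 3.6.** An element of $U_\Sigma$ that vanishes on $Z_\Sigma$ is zero. In particular, $e_S\notin U_\Sigma$ if $S\notin\Sigma$.

Indeed, the functions $\prod_{v:z_v\ne0}\mathbf 1[x_v=z_v]$ with $z\in Z_\Sigma$ span $U_\Sigma$. Their evaluation matrix on $Z_\Sigma$ is unitriangular when states are ordered by their number of nonzero coordinates.

**Lemma 3.7.** If $Y$ and $S$ are $\Sigma$-linked in $\Lambda$, there is a positive distribution $r$ over the vertex set $V$ of $\Lambda$ with $\log r\in U_\Lambda$ and $\beta_r^\Sigma(e_Y,e_S)>0$.

*Proof.* Take $\omega$ from Lemma 2.5 and put $w(x)=t^{\omega(T(x))}$ for $t>1$. Then $\log w\in U_\Lambda$, and $w\ge t$ on $Z_\Sigma$. By Fact 3.6, there is a constant $c$ independent of $t$ such that

$$\max|u|\le c\max_{Z_\Sigma}|u|\le c\,t^{-1/2}\|u\|_w\qquad(u\in U_\Sigma).$$

Since $w\le1$ on the support of $e_Y$, we have $|\langle e_Y,u\rangle_w|\le c|\Omega|t^{-1/2}\|u\|_w$. Hence $\|\Pi e_Y\|_w=O(t^{-1/2})$, and the same holds for $e_S$. On the other hand, $\langle e_Y,e_S\rangle_w\ge w(1_V)=1$. Thus $\beta_w^\Sigma(e_Y,e_S)\ge1-O(1/t)$. Take $t$ large and normalize $w$. □

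## 4. A LOCAL PRIOR

Let $K$ be anchored. Define a function of $x_K$ by

$$\kappa_K=\prod_{J\text{ active}}q_J[J\cap K]\Big/\prod_S q[S\cap K].\tag{1}$$

Here $S$ runs over the separators of those arcs of the tree of $\mathbf J$ whose two ends are active for $K$. The value is zero where a numerator vanishes, and empty products equal one. Each denominator is a marginal of a numerator. Thus $\kappa_K$ depends only on the sets $Q(J)$ with $J$ active.

In general $\kappa_K$ is not proportional to $q[K]$, and it may have larger support. It can nevertheless replace $q[K]$.

**Theorem 4.1.** For every instance and every nonempty anchored set $K$, the marginal $p[K]$ is the $\kappa_K$-MCE extension of $P(K)$.

*Proof.* Let $D$ range over the components of $\Theta-K$, and let $\sigma$ be any extension of $P(K)$. Since $\partial D\in\Delta$, we can glue $\sigma$ to the distributions $p[D^+]$ along the star of $K$. Denote the result by $\rho_\sigma$. By Fact 3.2,

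$$\rho_{p[K]}=p,\qquad\mathcal H(\rho_\sigma)=\mathcal H(\sigma)+\text{const},\tag{2}$$

where constants do not depend on $\sigma$.

Call a set $Z$ *frozen* if $Z\in\Delta$ or $Z\subseteq D^+$ for some $D$. For such a set, $\rho_\sigma[Z]=p[Z]$. In particular, $\rho_\sigma$ extends $P$. By Fact 2.4, every member of $\Theta$ outside $N(K)$ is frozen.

Write $q=\prod_Jq_J/\prod_Sq[S]$ along the tree of $\mathbf J$. We treat the factors as follows.

- If $J$ is active, intersect the star of $K$ with $J$. This is a junction tree for $\Gamma(J)$, so
$$q_J=q_J[J\cap K]\prod_D\frac{q[J\cap D^+]}{q[J\cap\partial D]}.$$
All sets under the product sign are frozen.
- A separator with an inactive end belongs to $\Gamma\setminus N(K)$, so it is frozen.
- A separator $S$ with two active ends either lies in $K$ or lies in some $D^+$. In the second case both $S$ and $S\cap K$ are frozen.

Consequently

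$$q(x)=\kappa_K(x_K)\prod_i\varphi_i(x)^{\pm1},\tag{3}$$

where each $\varphi_i$ is either a marginal of $q$ on a frozen set or some $q_J$ with $J$ inactive. The identity holds at every state where all $\varphi_i$ are positive. This includes those with $\kappa_K(x_K)=0$, since a marginal of $q$ vanishes there.

Each $\varphi_i$ dominates $\rho_\sigma$, and $\mathcal L(\rho_\sigma,\varphi_i)=\mathcal L(p,\varphi_i)$. For a frozen set this holds because $\rho_\sigma$ and $p$ have the same marginal on it and $q$ dominates $p$. For an inactive $J$, every member of $\Gamma(J)$ is frozen, so Lemma 3.4 applies to $q_J$, $\rho_\sigma[J]$ and $p[J]$.

By (2) and (3),

$$\mathcal D(\rho_\sigma:q)=\mathcal D(\sigma:\kappa_K)+\text{const},$$

where the constant is finite and both sides may be infinite. The left side is finite and least at $\sigma=p[K]$, and hence so is the right side. □

## 5. THE REQUIRED-DATA PROBLEM

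Let $\Delta'\subseteq\Delta$ and $\Gamma'\subseteq\Gamma$ be complexes, and let $Y\subseteq X$ be nonempty. The pair $(\Delta',\Gamma')$ *determines* $Y$ if $p[Y]$ is the same for any two instances whose sets $P$ have the same marginals on $\Delta'$ and whose sets $Q$ have the same marginals on $\Gamma'$. Throughout this section $K=\hat Y$.

### 5.1. The marginals of $P$

**Lemma 5.1.** If $(\Delta',\Gamma')$ determines $Y$, then $\Delta(K)\subseteq\Delta'$.

*Proof.* Otherwise some maximal member $G$ of $\Delta(K)$ is not in $\Delta'$. Put $\Sigma=\Delta(K)\setminus\{G\}$, so that $\Delta'(K)\subseteq\Sigma$.

For $F\in\Sigma$, choose $v\in G\setminus F$. By Lemma 2.3, a path of $\Theta$ from $v$ to $Y$ avoids $F$. A shortest one lies in $K$ by Fact 2.1. Thus $Y$ and $G$ are $\Sigma$-linked in $\Theta(K)$.

Lemma 3.7 gives a positive distribution $r$ over $K$ with $\beta_r^\Sigma(e_Y,e_G)>0$ and $\log r=\alpha+\gamma$, where $\alpha\in U_{\Delta(K)}$ and $\gamma\in U_{\Gamma(K)}$. Let $q\propto\exp\gamma$, and obtain $r_s$ from Lemma 3.5 with $g_s=s\,e_G$.

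By Fact 3.1(ii), $q$ is the ME extension of its marginals on $\Gamma(K)$, and $r_s$ is the $q$-MCE extension of its marginals on $\Delta(K)$. The marginals of $r_s$ on $\Sigma$ are constant in $s$, but the mean of $e_Y$ is not. Padding these instances gives a contradiction. □

### 5.2. The marginals of $Q$

Changing one marginal of $Q$ generally changes many interaction terms of $q$, and their effects on $p[Y]$ could cancel. We exclude this by constructing priors at which essentially one term is visible to $p$.

**Lemma 5.2.** Assume that $Y$ is anchored, or that every variable in a compound edge of $\mathbf J$ has at least three values. If $(\Delta',\Gamma')$ determines $Y$, then $\Gamma(J)\subseteq\Gamma'$ for every $J$ active for $K$.

*Proof.* Suppose that $J$ is active and that a maximal member $G$ of $\Gamma(J)$ is not in $\Gamma'$. Put
$$\Sigma=\{F\in\Gamma:G\not\subseteq F\},$$
so that $\Gamma'\subseteq\Sigma$. By Fact 2.4, some maximal member $E$ of $\Gamma(J)$ belongs to $N(K)$.

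*Step 1.* We construct functions $\eta,h$ on $\Omega$ and a product set $\Omega_*\subseteq\Omega$ such that:

(a) $\eta\in U_\Gamma$, and on $\Omega_*$ it is a sum of functions of single variables;

(b) $h\in e_G+U_\Sigma$, $\eta\le-1$ wherever $h\ne0$, and $h=\pm e_E$ on $\Omega_*$;

(c) an element of $U_\Sigma$ that vanishes wherever $\eta\ge0$ is zero.

If $G=E$, take $\eta(x)=|E\setminus T(x)|-1$, $h=e_E$ and $\Omega_*=\Omega$. Properties (a) and (b) are immediate. Property (c) follows from Fact 3.6, since $\eta\ge0$ on $Z_\Sigma$.

Let $G\ne E$, so that $J$ is compound. Put $\Sigma_0=\Gamma(J)\setminus\{E,G\}$. For $F\in\Sigma_0$, both $G\setminus F$ and $E\setminus F$ are nonempty, and $F$ separates no two vertices of $J$ in $\Gamma$. By Facts 2.1 and 2.2, $G$ and $E$ are $\Sigma_0$-linked in $\Gamma(J)$. Take $\omega$ from Lemma 2.5 with $E$ in the role of $S$, and set

$$\eta(x)=|J|\,\omega(T(x)\cap J)-|J\setminus T(x)|,\qquad h=e_G-e_E,$$

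$$\Omega_*=\{x:x_v\ne1\text{ for all }v\in J\setminus E\}.$$

On $\Omega_*$ we have $T(x)\cap J\subseteq E$, so Lemma 2.5(i) gives (a).

For (b), note that $E\in\Sigma$ and that $e_G$ vanishes on $\Omega_*$. If $h(x)\ne0$, then $T(x)\cap J$ is a proper subset of $J$ containing $E$ or $G$. Hence $\eta(x)\le-1$.

For (c), note that $\eta(x)\ge0$ whenever $T(x)\cap J$ belongs to $\Sigma_0$ or equals $J$. Take an element of $U_\Sigma$ vanishing at these states and fix the variables outside $J$ arbitrarily. This leaves a function $d\in U_{\Sigma_0\cup\{E\}}$ of $x_J$. Both $d$ and $e_E$ vanish on $Z_{\Sigma_0\cup\{E\}}\setminus\{1_E\}$. By Fact 3.6, $d=d(1_E)e_E$. Since $d(1_J)=0$, it follows that $d=0$.

*Step 2.* Working on $\Omega_*$, we find a positive distribution $r$ with $\log r\in U_\Theta$ and a function $f$ of $x_Y$ such that

$$\beta_r^\Delta(f,e_E)>0.\tag{4}$$

If $Y$ is anchored, then $E\subseteq Y$. Take $r$ uniform and $f=e_E$. The variables of $E$ keep all their values in $\Omega_*$, and $E\notin\Delta$. Hence $e_E\notin U_\Delta$ on $\Omega_*$, which gives (4).

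Otherwise, the hypothesis ensures that every variable keeps at least two values in $\Omega_*$. Since $E\subseteq\hat Y$ and $E\notin\Delta$, Lemma 2.3 shows that $Y$ and $E$ are $\Delta$-linked in $\Theta$. Apply Lemma 3.7 on $\Omega_*$, letting a third value play the role of $1$ wherever $1$ was removed. This does not alter $e_E$, and (4) follows.

In both cases, choose functions $\alpha\in U_\Delta$ and $\gamma\in U_\Gamma$ on $\Omega$ with $\log r=\alpha+\gamma$ on $\Omega_*$.

*Step 3.* For $t>1$, put $w_t=t^\eta\exp\gamma$ and $h_t=e_G-\Pi_{w_t}^\Sigma e_G$. The function $h_t$ has least norm in $e_G+U_\Sigma$. By (b),

$$\|h_t-h\|_{w_t}\le2\|h\|_{w_t}=O(t^{-1/2}).$$

The weights are bounded away from zero on $\{\eta\ge0\}$, so $h_t-h\to0$ there as $t\to\infty$. Since $h_t-h$ lies in the finite-dimensional space $U_\Sigma$, property (c) gives $h_t\to h$ on all of $\Omega$. By (b) and (4), we can fix $t$ so that

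$$\beta_r^\Delta\bigl(f,h_t|_{\Omega_*}\bigr)\ne0.\tag{5}$$

*Step 4.* Let $q_0\propto w_t$. Apply Lemma 3.5 to $q_0$ and $\Sigma$ with $g_s=s\,e_G$. We obtain positive distributions $q_s$ with $\log q_s\in U_\Gamma$ and with constant marginals on $\Sigma$. The derivative of $\log q_s$ at $0$ is $h_t$. Let $Q_s$ consist of the marginals of $q_s$ on $\mathbf B$. Its ME extension is $q_s$.

Extend $r$ by zero and let $P$ consist of its marginals on $\mathbf A$. Each $(P,Q_s)$ is an instance. Every extension of $P$ is supported in $\Omega_*$, because its one-variable marginals are those of $r$.

Now apply Lemma 3.5 on $\Omega_*$ to $r$ and $\Delta$, with $g_s=\log q_s-\log q_0$. The resulting extensions $r_s$ of $P$ satisfy

$$\log r_s-\log q_s=\alpha-\eta\log t+u_s+\text{const}.$$

By (a), this function lies in $U_\Delta$ on $\Omega_*$. Hence $r_s$ is the solution of $(P,Q_s)$. By (5), the mean of $f$ under $r_s$ is not constant. Yet $P$ and the marginals of $Q_s$ on $\Gamma'$ are constant, a contradiction. □

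**Theorem 5.3.** Let $Y$ be nonempty and $K=\hat Y$. Consider the conditions

(P) $\Delta(K)\subseteq\Delta'$;

(Q) $\Gamma(J)\subseteq\Gamma'$ for every $J\in\mathbf J$ active for $K$.

Together they imply that $(\Delta',\Gamma')$ determines $Y$, and (P) is always necessary. Condition (Q) is also necessary if $Y$ is anchored, or if every variable in a compound edge of $\mathbf J$ has at least three values.

*Proof.* Under (P) and (Q), the given marginals fix $P(K)$ and $\kappa_K$. By Theorem 4.1 they fix $p[K]$, and hence $p[Y]$. The necessity statements are Lemmas 5.1 and 5.2. □

## 6. THE LOCALITY PROBLEM

Recall that $K$ is local if, for every instance, $p[K]$ is the MCE extension of $P(K)$ with respect to the ME extension of $Q(K)$.

**Theorem 6.1.** Fix any finite value sets with at least two elements each. For a nonempty set $K\subseteq X$, the following are equivalent:

(i) $K$ is local;

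(ii) any two instances with the same $P(K)$ and $Q(K)$ have the same $p[K]$;

(iii) $K$ is anchored and contains every edge of $\mathbf J$ that is active for it.

*Proof.* Clearly (i) implies (ii). Assume (ii) and take an instance. By Fact 3.1(i), the ME extension of $Q(K)$ dominates $q[K]$, and hence $p[K]$. So $(P(K),Q(K))$ is an instance over $K$. Its padding has the same projections onto $K$ as $(P,Q)$. By (ii), its solution on $K$ is $p[K]$, which proves (i).

Condition (ii) says that $(\Delta(K),\Gamma(K))$ determines $K$. This follows from (iii) by Theorem 5.3. Conversely, assume (ii). Lemma 5.1 gives $\Delta(\hat K)\subseteq\Delta(K)$. Considering singletons, we get $\hat K=K$. Lemma 5.2 now applies whatever the value sets are. It gives $\Gamma(J)\subseteq\Gamma(K)$, and hence $J\subseteq K$, for every active $J$. □

**Corollary 6.2.** Locality can be tested in time polynomial in the size of the schemes. Every nonempty set $Y$ has a least local superset $Y^*$, which can also be found in polynomial time.

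*Proof.* Starting from $Y$, alternately pass to the least anchored superset and add all active edges. The process stabilizes within $|X|$ rounds, at a set satisfying (iii). An edge active for a set is active for all its supersets. Therefore every local superset of $Y$ contains all the sets produced. Finally, $Y$ is local exactly when $Y^*=Y$. □

Theorem 7.5 of [11] applies to anchored sets that are closed in $\mathbf B$. The next two examples show how the exact criterion differs.

**Example 6.3.** Let $\mathbf A=\{ac,bc,cd,ad\}$ and $\mathbf B=\{ab,bc,cd,ad\}$, so that $\mathbf J=\{abcd\}$. Both $abc$ and $acd$ are anchored, and neither is closed in $\mathbf B$. Since $N(acd)$ is empty, $acd$ is local and $p[acd]$ does not depend on $Q$. Since $N(abc)=\{ab\}$, the set $abc$ is not local. By Theorem 5.3, finding $p[abc]$ requires all four distributions in $Q$, even for binary variables.

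**Example 6.4.** Take variables $a_i,b_i$ $(0\le i\le n)$ and $c_i$ $(1\le i\le n)$. Let both schemes contain all pairs $a_{i-1}a_i$ and $b_{i-1}b_i$. In addition, let

- $\mathbf A$ contain all pairs $a_ib_i$ and $a_{i-1}c_i$;
- $\mathbf B$ contain $a_0b_0$, $a_nb_n$ and all pairs $b_ic_i$.

Then $\mathbf J$ consists of the pairs $b_ic_i$ and the set $R$ of all $a_i$ and $b_i$. Since $\Gamma(R)\subseteq\Delta$, the edge $R$ is never active. The set

$$K_i=\{a_{i-1},b_{i-1},a_i,b_i,c_i\}$$

is anchored, and its only active edge is $b_ic_i$. So $K_1,\dots,K_n$ form an acyclic cover by local sets of size five.

By [11, Lemma 2.5], an acyclic cover whose edges are closed in $\mathbf B$ has an edge containing $R$. If that edge is anchored, it contains every $c_i$, because $\{a_{i-1},b_i\}\notin\Delta$. Thus Theorem 7.5 of [11] leaves one problem with all $3n+2$ variables.

## 7. THE DECOMPOSITION PROBLEM

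We use the cover constructed in [11, Subsection 6.1]. Start from a junction tree of the compact hypergraph of $\Theta$. Contract each arc whose separator is not in $\Delta$, replacing its ends by their union. Let $\mathbf M$ be the node set of the resulting junction tree.

**Lemma 7.1.** Every $M\in\mathbf M$ is anchored. If $K$ is anchored and $K\cap M\notin\Delta$, then $M\subseteq K$.

*Proof.* A component of $\Theta-M$ occurs in a single branch of the tree at $M$. Its boundary lies in the separator of the arc leading to that branch, and so belongs to $\Delta$.

Next let $F\in\Delta$. Each edge of the compact hypergraph of $\Theta$ has all its vertices outside $F$ in one component of $\Theta-F$. Two edges merged by a contraction share a vertex outside $F$, since their separator is not in $\Delta$. Thus $F$ separates no two vertices of $M$.

Suppose that $v\in M\setminus K$, and let $D$ be its component in $\Theta-K$. Since $K\cap M\notin\Delta$, some vertex of $K\cap M$ is outside $\partial D$. The set $\partial D\in\Delta$ separates it from $v$, a contradiction. □

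### 7.1. Local computation

**Algorithm 1.**

*Input:* An instance $(P,Q)$ and the junction trees of $\mathbf J$ and $\mathbf M$.

*Output:* The marginals $p[M]$, $M\in\mathbf M$, whose gluing is $p$.

*Procedure*

(1) For each $J\in\mathbf J$ with $\Gamma(J)\not\subseteq\Delta$, compute the ME extension $q_J$ of $Q(J)$.

(2) For each $M\in\mathbf M$, form $\kappa_M$ by formula (1) and compute the $\kappa_M$-MCE extension of $P(M)$.

Correctness follows from Theorem 4.1, Lemma 7.1 and Fact 3.2. Every table used is over a subset of a single $M$ or of a single $J$ from Step (1). Within each step the subproblems are independent.

Whether the input is an instance can be decided with local tables as well. The following variant of [11, Theorem 6.1] does not require the supports of the marginals $q[M]$.

**Theorem 7.2.** Assume that $Q$ has an extension. Then $P$ has an extension dominated by $q$ if and only if, for each $M\in\mathbf M$, the set $P(M)$ has an extension dominated by $\prod_{J\in\mathbf J}q_J[J\cap M]$.

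*Proof.* (*only if*) Take the marginals of an extension dominated by $q$.

(*if*) The local extensions agree on the separators, which belong to $\Delta$. Their gluing $\rho$ extends $P$. If $\rho(x)>0$, then all marginals $q_J[J\cap M]$ are positive at $x$. For fixed $J$, the sets $J\cap M$ form a junction tree for $\Gamma(J)$, so $q_J(x_J)>0$ by Fact 3.2. Applying the same fact to the tree of $\mathbf J$ gives $q(x)>0$. □

### 7.2. Optimality

One may also obtain each $p[M]$ by solving the subproblem induced by the least local superset $M^*$. No acyclic cover by local sets does better.

**Theorem 7.3.** Let $\mathbf C$ be an acyclic cover of $\Theta$. For every $M\in\mathbf M$ there is $C\in\mathbf C$ with $M\subseteq\hat C$. For this $C$:

(i) Every local superset of $C$ contains $M^*$. In particular, if all edges of $\mathbf C$ are local, each $M^*$ lies in one of them.

(ii) Suppose that $C$ is anchored, or that every variable in a compound edge of $\mathbf J$ has at least three values. Then every pair determining $C$ includes all the marginals from which Algorithm 1 computes $p[M]$.

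*Proof.* The first assertion is clear if a node of $\mathbf C$ contains $M$. Otherwise, by the Helly property of subtrees, two vertices $v,v'\in M$ occur in disjoint subtrees of the junction tree of $\mathbf C$. The separator $S$ of an arc between these subtrees separates $v$ from $v'$ in $\Theta$.

The set $S\cap M$ separates them too. Indeed, a shortest path between them avoiding $S\cap M$ would lie in $M$ by Fact 2.1, and would then avoid $S$. By the proof of Lemma 7.1, $S\cap M\notin\Delta$. Let $C$ be an end of the arc. Then $\hat C\cap M\notin\Delta$, so $M\subseteq\hat C$ by Lemma 7.1.

A local superset of $C$ is anchored, so it contains $M$ and hence $M^*$. This proves (i). For (ii), note that $\Delta(M)\subseteq\Delta(\hat C)$ and that every edge active for $M$ is active for $\hat C$. Now apply Theorem 5.3. □

## 8. CONCLUSIONS

The sufficient condition for local computation in [11] has been replaced by an exact one, valid for all finite value sets with at least two elements. An anchored set need not be closed in the scheme of $Q$. It only has to contain its active edges. When it does not, formula (1) still gives a prior on that set from the active edges alone.

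One case of the required-data problem remains open. We have not shown that condition (Q) of Theorem 5.3 is necessary when $Y$ is not anchored and a compound edge of $\mathbf J$ contains a binary variable. This case does not affect the locality criterion, Algorithm 1 or Theorem 7.3(i).
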